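# Edge Connectivity Sets the Order of Dispatch Accuracy in Stable Peer-to-Peer Secondary Frequency Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Kar and Hug showed that secondary frequency control based on neighbor communication and a global imbalance signal stays within $c\epsilon$ of the economic dispatch when the load moves by at most $\epsilon$ per slot. We determine the best possible order in $\epsilon$. We keep their instantaneous actuators and allow smooth, strongly convex private costs. We consider all continuous time-invariant controllers, with any finite memory, that have a balanced and globally asymptotically stable equilibrium under constant load. If each resource sends the same $m$ real numbers to all its neighbors, the minimax long-run error is $\Theta(\epsilon^m)$ on every connected graph. In particular, their order is optimal for their message format, even for quadratic costs. If each neighbor may be sent its own $m$ numbers, which leaves the traffic per link unchanged, the error is $\Theta(\epsilon^{m\kappa})$, where $\kappa$ is the edge connectivity. The upper bounds use exact real arithmetic and controllers tuned to $\epsilon$. For a single smooth, exponentially stable controller that may choose the directions of the $2m$ signals on each link, the best exponent is $\lfloor m\sigma+1/2\rfloor$, where $\sigma$ is the strength of the graph.

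## I. Introduction

A resource that provides secondary frequency control must respond to a load change before it can discuss that change with its neighbors. Its response is economical only if earlier messages have told it enough about the costs of the others. This suggests that the communication network limits the accuracy of the dispatch, however the controller is designed.

### A. Scope of the Work

In the consensus-plus-global-innovation scheme of Wu, Kar and Hug [1], each resource sends its marginal cost to its neighbors and takes an equal share of the power imbalance. For quadratic costs, instantaneous actuators and a sufficiently connected graph, their Theorem 2 bounds the dispatch error by $c\epsilon$. The graph affects only the constant $c$.

We show that for optimal schemes the graph can determine the *exponent* of $\epsilon$. Our results concern continuous time-invariant schemes that settle to a unique stable, balanced equilibrium under constant load. Costs are fixed, signals are noiseless real numbers, and the network is fixed as $\epsilon\to0$. Nothing is assumed about the load except the bound on its increments.

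### B. Related Work

Initialization-free dispatch under varying loads is studied by Cherukuri and Cortés [2] and by Yi *et al.* [3]. Simonetto *et al.* obtain higher-order tracking by prediction, which requires data that vary smoothly in time [4]. Xu *et al.* track exactly by estimating aggregate sensitivities and feeding them forward [5]. They use continuous-time communication, discontinuous feedback and prescribed initial sums. We are not aware of an earlier result that determines the order of the tracking error from the topology.

The closest lower bounds come from economics. Mount and Reiter count the real messages needed at equilibrium [6], and Marschak and Reichelstein count individually addressed messages [7]. From this static theory we borrow the argument that swaps agents between two equilibria with equal messages. We combine it with the Borsuk–Ulam method for nonlinear widths [8].

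Our schemes must compute sums over the network. For exact sums over finite fields, Zhou and Sun give a cut-set upper bound and a tree-packing lower bound on the rate [9]. We reach the cut-set value approximately, over the reals, using the algebraic network coding of Koetter and Médard [10]. This does not settle the finite-field problem. Our control law combines a single price integrator, as in [11], with classical root finding by series inversion [12].

### C. Our Contributions

We address the following question: *with a given number of signals per link, how closely can a stable scheme follow the economic dispatch?* Within the class above, the answers are as follows.

- *Broadcast Messages:* With $m$ signals per resource, the minimax error is $\Theta(\epsilon^m)$, where the scheme may be tuned to $\epsilon$. For $m=1$ the lower bound needs only quadratic costs, so the order in [1] is optimal for that format (Theorem 1).
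- *Addressed Messages:* With $m$ signals in each direction of each link, the minimax error is $\Theta(\epsilon^{m\kappa})$, again with tuning allowed (Theorem 1). At the link traffic of [1], this is $\epsilon^2$ on a ring and $\epsilon^{n-1}$ on a complete graph.
- *Untuned Schemes:* For one smooth, exponentially stable scheme that may choose the directions of its signals, the best exponent is $\lfloor m\sigma+1/2\rfloor$ (Theorem 2).
- *The Constant $c$:* With quadratic costs, one addressed signal per direction and exact balance in every slot, $c$ can be made arbitrarily small if and only if the graph has no bridge (Theorem 3).

Section II gives the model. Section III designs the control scheme, and Section IV proves matching upper and lower bounds. Section V treats untuned schemes, Section VI gives examples, and Section VII concludes. The Appendix constructs the communication protocols.

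## II. System Model

### A. Notations

- $\Omega=\{1,\dots,n\}$, $n\ge2$: the resources, which are the vertices of a connected undirected graph.
- $\kappa$: the least number of links whose removal disconnects the graph.
- $\sigma$: the strength, that is, the minimum over partitions of $\Omega$ into $k\ge2$ groups of the number of links between groups divided by $k-1$. Note that $1\le\sigma\le\kappa$.
- $m\ge1$: the message length.
- $d(t)$, $u_i(t)$: the load deviation and the output of resource $i$.
- $g_i$: the supply curve of resource $i$, which is the inverse of its marginal cost.
- $G=\sum_ig_i$ and $H=G^{-1}$. The economic dispatch is $u_i^*(d)=g_i(H(d))$.

As in [1], all marginal costs agree at zero output, and we measure prices from that value. Fix $0<\underline s<\bar s$ and $K>0$. The class $\mathcal C$ consists of the smooth functions $g:\mathbb R\to\mathbb R$ with
$$g(0)=0,\qquad \underline s\le g'\le\bar s,\qquad |g^{(k)}|\le K\quad(2\le k\le m\kappa).$$
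A *profile* is an element of $\mathcal C^n$. Quadratic costs correspond to linear supply curves.

### B. State Space Model

A *signal* is one real number, sent by one resource in every slot and heard by a fixed set of its neighbors. In the *broadcast format*, each resource sends $m$ signals that all its neighbors hear. In the *addressed format*, it sends $m$ separate signals to each neighbor.

Resource $i$ has a state $x_i^t$ of any fixed finite dimension, one coordinate of which is $u_i(t)$. Actuators are thus instantaneous, as in Assumption 3 of [1]. A *scheme* is a collection of maps
$$y_l^t=\Psi_l(x_i^t;g_i),\qquad x_i^{t+1}=\Phi_i(x_i^t,y_{\to i}^t,e^t;g_i).\tag{1}$$
Here $l$ is a signal sent by $i$, the vector $y_{\to i}$ lists the signals that $i$ hears, and
$$e^t=d(t+1)-\sum_ju_j(t)$$
is the global innovation, which [1] obtains from frequency measurements. The maps may depend on the graph and on $\mathcal C$.

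**Definition 1.** A scheme is *admissible* if the following hold.

1. Its maps are jointly continuous when $g_i$ ranges over any finite-dimensional affine family in $\mathcal C$.
2. For every profile and constant load, the closed loop has a globally asymptotically stable equilibrium, at which $e=0$.

It is *regular* if, in addition, the maps are $C^\infty$ in the same sense and the Jacobian at each equilibrium has spectral radius less than one.

*Remark:* On quadratic costs and with a small consensus gain, the scheme of [1] is a regular broadcast scheme with $m=1$. Condition 2 excludes schemes that run a permanent clock or keep learned data forever. Such schemes could transmit whole cost curves over time, and our lower bounds do not cover them.

### C. Time Scales

By (1), the signals of a slot are formed before its innovation is known, as in [1]. A load is *$\epsilon$-slow* if $|d(t+1)-d(t)|\le\epsilon$ for all $t$. For a scheme $\mathcal S$, define
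$$E(\mathcal S,g,\epsilon)=\sup\ \limsup_{t\to\infty}\ \max_i|u_i(t)-u_i^*(d(t))|,$$
where the supremum is over initial states and $\epsilon$-slow loads. Put
$$E(\mathcal S,\epsilon)=\sup_{g\in\mathcal C^n}E(\mathcal S,g,\epsilon),\qquad E^*(\epsilon)=\inf_{\mathcal S\text{ admissible}}E(\mathcal S,\epsilon).$$
Unless stated otherwise, constants depend only on the graph, $m$ and $\mathcal C$.

## III. Control Scheme Design

We first identify what an accurate scheme must know at equilibrium. We then design a scheme that maintains this knowledge while the load moves. Throughout, $1\le p\le m\kappa$.

### A. A Necessary Condition for Accurate Dispatch

Start at the equilibrium for load $d$ and apply the load $d+\delta$, so that the innovation is $\delta$. Let $R_i(\delta)$ be the next output of resource $i$.

**Lemma 1.** For an admissible scheme and $|\delta|\le\epsilon$,
$$|R_i(\delta)-u_i^*(d+\delta)|\le E(\mathcal S,g,\epsilon).$$

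*Proof:* For $k=1,2,\dots$, hold the load at $d$ until the state is within $1/k$ of the equilibrium, and then apply $d+\delta$ for one slot. This load is $\epsilon$-slow. By continuity, the outputs in those slots tend to $R_i(\delta)$. ∎

To achieve error $\epsilon^p$, we will therefore give each resource the price and $p-1$ derivatives of $G$.

### B. Aggregation Layer

An *aggregation layer of order $p$ and tolerance $\eta$* is an asymptotically stable, linear, time-invariant protocol that runs on the available signals. Its inputs are a scalar $\lambda^t$ at resource 1 and a vector $b_j^t\in\mathbb R^{p-1}$ at each resource $j$. From any initial state and for $t\ge N$, it gives resource $i$ in slot $t$ the values
$$\hat\lambda_i^t=\lambda^{t-T}+\mathcal E_i^t,\qquad J_i^t=\sum_jb_j^{t-T}+\mathcal F_i^t,\tag{2}$$
where $1\le T\le N$ are fixed integers.

The error $\mathcal E_i^t$ is a fixed linear combination of the entries of $b_j^\tau$ and the increments $\lambda^{\tau+1}-\lambda^\tau$, for $t-N\le\tau<t$. Each entry of $\mathcal F_i^t$ is such a combination of the entries of $b_j^\tau$ only. In each combination, the absolute values of the coefficients sum to at most $\eta$.

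**Proposition 1.** For every $\eta>0$ there is a layer of order $m$ in the broadcast format and a layer of order $m\kappa$ in the addressed format. The integers $T$ and $N$ do not depend on $\eta$.

The proof is in the Appendix. The outgoing data alone can fill every signal across a minimum cut, so the returning data are superposed on them at a small amplitude.

### C. Control Law

Resource 1 integrates the innovation. Every resource receives the resulting price late and reconstructs the missing increments:
$$\lambda^{t+1}=\lambda^t+\gamma_1^te^t,\qquad \lambda_i^{t+1}=\hat\lambda_i^t+\sum_{\tau=t-T}^{t}\gamma_i^\tau e^\tau,\tag{3}$$
$$u_i(t+1)=g_i(\lambda_i^{t+1}),\qquad b_i^t=(g_i',\dots,g_i^{(p-1)})(\hat\lambda_i^t).\tag{4}$$

It remains to define the gains. Write $DG=(G',\dots,G^{(p-1)})$. For $1\le k<p$, the derivative $H^{(k)}(G(\lambda))$ is a universal polynomial in $1/G'(\lambda),G''(\lambda),\dots,G^{(k)}(\lambda)$. The vectors $DG(\lambda)$ lie in a fixed compact set with positive first coordinate. Hence there are smooth, compactly supported functions $h_k$ with
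$$h_k(DG(\lambda))=H^{(k)}(G(\lambda))$$
for all profiles and all $\lambda$. Set $X^t=\sum_{\tau=t-2T}^{t-1}e^\tau$ and
$$\hat\gamma_i^t=\int_0^1\sum_{k=1}^{p-1}h_k(J_i^t)\frac{(X^t+\theta e^t)^{k-1}}{(k-1)!}\,d\theta.\tag{5}$$
This estimates a secant slope of $H$. We use it only when the recent innovations are small:
$$\gamma_i^t=\chi^t\hat\gamma_i^t+\frac{1-\chi^t}{n\bar s},\qquad \chi^t=\prod_{\tau=t-W}^t\chi(e^\tau/r_0),\qquad W=2N+1.\tag{6}$$
Here $\chi:\mathbb R\to[0,1]$ is smooth, equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. The radius $r_0\le1$ is chosen below. For $p=1$ we take $\chi^t=0$.

## IV. Analytical Performance Evaluation

Statements about trajectories of (3)–(6) refer to times after a start-up period that depends only on $N$. For a sequence $Z^t$, write $\bar Z^t=\max_{t-W\le\tau\le t}|Z^\tau|$. Let $A^t=\max_j\|b_j^t-b_j^{t-1}\|$.

### A. Stability

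**Lemma 2.** There are $r_0,\eta_0,C_A>0$ and $\omega<1$ such that, for $\eta\le\eta_0$ and every $\epsilon$-slow load, the quantity $V^t=\max\{|e^t|,A^t/(2C_A)\}$ satisfies
$$V^{t+1}\le\omega\bar V^t+\epsilon.$$
Consequently $\limsup V^t\le\epsilon/(1-\omega)$, and $V^t$ decays geometrically under constant load.

*Proof:* Constants in this proof are independent of $r_0,\eta\le1$. The vectors $b_j^t$ are bounded, so (2), (5) and (6) give $|\gamma_i^t|\le C$ and $|\gamma_i^t-\gamma_1^t|\le C\eta$. By (3), the price discrepancy $D_i^t=\lambda_i^t-\lambda^t$ satisfies
$$D_i^{t+1}=\mathcal E_i^t+\sum_{\tau=t-T}^t(\gamma_i^\tau-\gamma_1^\tau)e^\tau.$$
Since the coefficients of $\mathcal E_i^t$ do not depend on $t$,
$$|D_i^t|+|D_i^{t+1}|\le C\eta(1+\bar e^t),\qquad |D_i^{t+1}-D_i^t|\le C\eta(\bar e^t+\bar A^t).\tag{7}$$
Taking differences in (2) and (4) likewise gives, for a constant $C_A$,
$$A^{t+1}\le C_A\bar e^t+C\eta\bar A^t.\tag{8}$$
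Equations (2) and (4) also give
$$J_i^t=DG(\lambda^{t-2T})+O(\eta)\qquad\text{whenever }\bar e^t\le1.\tag{9}$$

Apply the mean value theorem to each $g_i(\lambda_i^{t+1})-g_i(\lambda_i^t)$, and let $S^t\in[n\underline s,n\bar s]$ be the sum of the resulting slopes. By (7),
$$|e^{t+1}|\le|1-S^t\gamma_1^t|\,|e^t|+C\eta(\bar e^t+\bar A^t)+\epsilon.\tag{10}$$
We always have $|1-S^t/(n\bar s)|\le1-\underline s/\bar s$. If $\chi^t>0$, then $\bar e^t\le r_0$, and (7) and (9) yield
$$S^t=G'(\lambda^{t-2T})+O(r_0+\eta),\qquad \hat\gamma_1^t=1/G'(\lambda^{t-2T})+O(r_0+\eta).$$
For small $r_0$ and $\eta_0$, this gives $|1-S^t\hat\gamma_1^t|\le\frac12$. Since (6) is a convex combination, in all cases
$$|1-S^t\gamma_1^t|\le\omega_0:=\max\{\tfrac12,\,1-\underline s/\bar s\}.$$
Now (8) and (10) give $V^{t+1}\le(\omega_0+C\eta)\bar V^t+\epsilon$. Take $\omega=(1+\omega_0)/2$ and decrease $\eta_0$ if necessary. ∎

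### B. Equilibrium Behavior

**Lemma 3.** If $\eta_0$ is small enough, the scheme (3)–(6) is regular for all $\eta\le\eta_0$.

*Proof:* Its maps are smooth. Under a constant load $d$, Lemma 2 shows that $e^t$ and the increments of $\lambda^t$ and $b_j^t$ decay geometrically. The layer is a stable linear system, and the other states are smooth functions of finitely many recent values. Hence every trajectory converges to a fixed point with $e=0$.

At a fixed point, $\lambda_i=\hat\lambda_i=\lambda+\mathcal E_i$. Here $\mathcal E_i$ is a function of $(\lambda_1,\dots,\lambda_n)$ with Lipschitz constant $C\eta$. Compare two fixed points, and write $\Delta$ and $\Delta_i$ for the differences in $\lambda$ and $\lambda_i$. For small $\eta_0$,
$$|\Delta_i-\Delta|\le\tfrac13\max_j|\Delta_j|.$$
So the $\Delta_i$ are all zero or all have the same strict sign. The second case contradicts $\sum_ig_i(\lambda_i)=d$. The prices determine all remaining states, so the fixed point is unique.

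Finally, start at a small distance $D$ from it. In this paragraph, constants may depend on the scheme, profile and load. By smoothness, the state stays within $O(D)$ during the start-up period and the next $W$ slots, so $V^t=O(D)$ there. The convergence argument above then bounds the distance at time $t$ by $O(D\omega_1^t)$, for some $\omega_1<1$. This proves stability. Letting $D\to0$ shows that the $t$-th power of the Jacobian is $O(\omega_1^t)$. ∎

### C. Cost Effectiveness

**Proposition 2.** There is $\epsilon_0>0$ such that, for $\eta\le\eta_0$ and $0<\epsilon\le\epsilon_0$, the scheme (3)–(6) has $E(\mathcal S,\epsilon)\le C(\epsilon^p+\eta)$. If $p\ge2$, its error on quadratic costs is at most $C\eta$.

*Proof:* By Lemma 2 and (7), eventually $|e^t|\le C\epsilon$ and $u_i(t)=g_i(\lambda^t)+O(\eta)$. It therefore suffices to bound $G(\lambda^t)-d(t)$. This is $O(\epsilon+\eta)$, which settles $p=1$.

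Let $p\ge2$, and take $\epsilon_0$ so small that eventually $\chi^t=1$. Define
$$\varrho^t=G(\lambda^{t+1})-G(\lambda^t)-e^t.$$
This residual would vanish if $\gamma_1^t$ were equal to
$$\gamma_*^t=\int_0^1H'(G(\lambda^t)+\theta e^t)\,d\theta.$$
Hence $|\varrho^t|\le n\bar s\,|e^t|\,|\gamma_1^t-\gamma_*^t|$. Telescoping gives
$$G(\lambda^t)=G(\lambda^{t-2T})+X^t+\sum_{\tau=t-2T}^{t-1}\varrho^\tau.$$
The derivatives $H''$ and $H^{(p)}$ are uniformly bounded. Remove the last sum from the argument of $H'$, expand $H'$ about $G(\lambda^{t-2T})$, and compare with (5) using (9). This yields
$$|\varrho^t|\le C\epsilon\Big(\epsilon^{p-1}+\eta+\max_{t-2T\le\tau<t}|\varrho^\tau|\Big).$$
The sequence $\varrho^t$ is bounded. So $\limsup|\varrho^t|=O(\epsilon^p+\eta)$ once $C\epsilon_0\le\frac12$. Finally,
$$G(\lambda^{t+1})-d(t+1)=\varrho^t+G(\lambda^t)-\sum_iu_i(t)=\varrho^t+O(\eta).$$
For quadratic costs $H'$ is constant, so $\gamma_1^t-\gamma_*^t=O(\eta)$ and the term $\epsilon^p$ is absent. ∎

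We turn to the converse. Given a partition of $\Omega$, call a signal *crossing* if it is heard outside the group of its sender.

**Proposition 3.** Suppose that some partition into $k\ge2$ groups has at most $pk$ crossing signals. Then every admissible scheme has $E(\mathcal S,\epsilon)\ge c\epsilon^p$ for $0<\epsilon\le\min\{1,n\bar s\}$, where $c>0$ does not depend on the scheme. For $p=1$, this remains true when $\mathcal C$ is restricted to quadratic costs.

*Proof:* Let $s_0=(\underline s+\bar s)/2$, and let $\psi$ be smooth, compactly supported and equal to 1 on $[-2,2]$. For $v\in\mathbb R^p$ put
$$\phi_v(\lambda)=v_1\lambda+\psi(\lambda)\sum_{j=2}^pv_j\lambda^j.\tag{11}$$
Fix $r\in(0,1]$ such that $s_0\lambda+\phi_v\in\mathcal C$ whenever $\|v\|\le r$. In each group $a$, give one representative the curve $s_0\lambda+\phi_{v^a}$. Give all other resources the curve $s_0\lambda$. For $p=1$ these curves are all linear. Let
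$$\theta=(\pi,v^1,\dots,v^k)$$
range over the sphere of radius $r$ in $\mathbb R^{pk+1}$, and take the load $G(\pi)$, whose optimal price is $\pi$.

*Step 1: the equilibrium is continuous in $\theta$.* Let $B$ be a closed ball centered at the equilibrium for $\theta_0$. Global asymptotic stability gives uniform attraction of compact sets, so some iterate of the closed-loop map sends $B$ into its interior. By continuity, the same iterate sends $B$ into $B$ for $\theta$ near $\theta_0$. Its orbits converge to the equilibrium for $\theta$, which therefore lies in $B$.

*Step 2: hybrid equilibria.* The Borsuk–Ulam theorem says that a continuous map from the sphere in $\mathbb R^{pk+1}$ to $\mathbb R^{pk}$ identifies two antipodal points. So there are parameters $\pm\theta$ whose equilibria have equal crossing signals. Mark their data by $+$ and $-$.

Fix a group $a$. Give its members their $-$ curves and states, and give everyone else their $+$ curves and states. Let the load $d^h$ be the sum of the resulting outputs. Each resource sees the same signals and the same zero innovation as in the equilibrium it came from. The hybrid state is thus a fixed point, and hence it is the equilibrium of the hybrid profile. For the same reason, each resource keeps its response function $R_i$.

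*Step 3: comparison of prices.* Write $E=E(\mathcal S,\epsilon)$. For $\star\in\{+,-,h\}$, let $\Lambda^\star(\delta)=H^\star(d^\star+\delta)$. Apply Lemma 1 to a resource outside group $a$ in the profiles $h$ and $+$. Then apply it to a resource inside group $a$ in the profiles $h$ and $-$. For $|\delta|\le\epsilon$, we obtain
$$|\Lambda^h(\delta)-\Lambda^+(\delta)|\le2E/\underline s,\qquad |\Lambda^h(\delta)-\Lambda^-(\delta)|\le2E/\underline s.$$
Since $\Lambda^\pm(0)=\pm\pi$, it follows that $|\pi|\le2E/\underline s$. Since $G^h=G^+-2\phi_{v^a}$,
$$d^h+\delta=G^h(\Lambda^h(\delta))=d^++\delta-2\phi_{v^a}(\Lambda^+(\delta))+O(E).$$
Thus $\phi_{v^a}$ is within $O(E)$ of a constant on $\Lambda^+([-\epsilon,\epsilon])$. This set contains the interval of radius $\epsilon/(n\bar s)$ about $\pi$, on which $\phi_{v^a}$ is a polynomial of degree at most $p$. Rescale the interval and use the equivalence of norms on such polynomials. Since $|\pi|\le1$, we get $\|v^a\|\le CE\epsilon^{-p}$.

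This holds for every group $a$, so $r=\|\theta\|\le CE\epsilon^{-p}$. ∎

**Theorem 1.** For every connected graph and every $m\ge1$, the minimax error over admissible schemes satisfies, as $\epsilon\to0$,
$$E^*(\epsilon)=\begin{cases}\Theta(\epsilon^{m})&\text{in the broadcast format,}\\ \Theta(\epsilon^{m\kappa})&\text{in the addressed format.}\end{cases}$$
The upper bounds are attained by regular schemes that may depend on $\epsilon$. When the exponent is 1, the lower bound holds for quadratic costs alone.

*Proof:* Let $p$ be the stated exponent. For the upper bound, combine Propositions 1 and 2 with Lemma 3, taking $\eta=\epsilon^p$. For the lower bound, apply Proposition 3. In the broadcast format, the partition into $n$ singletons has $pn$ crossing signals. In the addressed format, a minimum cut has two groups and $2p$ crossing signals. ∎

*Remark:* These schemes need a designated resource and knowledge of the graph, and their coefficients can grow without bound as $\eta\to0$. While the load moves, we guarantee a long-run imbalance of $O(\epsilon^p)$, whereas [1] balances exactly.

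## V. Schemes That Are Not Tuned to the Load Rate

A single regular scheme cannot always reach the exponent $m\kappa$. Its limit is set by spanning trees. We use the theorem of Tutte and Nash-Williams [13]: a multigraph has $k$ edge-disjoint spanning trees if and only if its strength is at least $k$.

**Theorem 2.** Let each link carry $2m$ addressed signals, whose directions the designer may choose. Put $p=\lfloor m\sigma+\frac12\rfloor$.

(a) Some regular scheme has $E(\mathcal S,\epsilon)\le C\epsilon^p$ for all small $\epsilon$. If $p\ge2$, its error on quadratic costs is zero for all small $\epsilon$.

(b) For every regular scheme there are a profile $g$ and a constant $c>0$, both depending on the scheme, with $E(\mathcal S,g,\epsilon)\ge c\epsilon^p$ for all small $\epsilon$. If $p=1$, the profile can be taken quadratic.

*Proof of (a):* The signals form a multigraph of strength $2m\sigma\ge2p-1$, so it has $2p-1$ edge-disjoint spanning trees. Direct $p-1$ of them toward resource 1, and use them to add the entries of the $b_j$. Direct the other $p$ away from it, and use them to distribute these sums and $\lambda$. Equalize the delays with local buffers. This is a layer of tolerance zero, so Lemma 3 and Proposition 2 apply.

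*Proof of (b):* Take a partition into $k$ groups that attains $\sigma$. Its set $\mathcal K$ of crossing signals satisfies
$$|\mathcal K|=2m\sigma(k-1)<(2p+1)(k-1).\tag{12}$$
Use the profiles built from (11), with $(v^1,\dots,v^k,d)$ near zero. Let $\mathcal P$ be the space of polynomials in $\delta$ of degree at most $p$. Let $o_a\in\mathcal P$ be the Taylor polynomial of the response $R_i(\delta)$ of the representative $i$ of group $a$.

If at some parameter value some $o_a$ differs from the Taylor polynomial of $u_i^*(d+\delta)$, then Lemma 1 proves (b). We suppose that they always agree, and contradict (12).

*Step 1: linearization.* Treat the group states $x_a$, the crossing signals $y_l$ and the innovation $e$ as unknowns. Each group has equations for its state and for the crossing signals that it sends. The one remaining equation is $d-e-\sum_ju_j=0$. Eliminating $y$ and $e$ leaves the closed-loop fixed point equation, so regularity makes the Jacobian of this system invertible. The equilibrium is therefore smooth in the parameters.

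Denote first variations at zero by dots. Admissibility gives $\dot e=0$. Represent $\dot v^a$ by the polynomial
$$\xi_a(\delta)=\sum_{j=1}^p\dot v^a_j\,(\delta/(ns_0))^j,$$
which is an arbitrary element of $\mathcal P$ with zero constant term. Differentiating the economic dispatch gives
$$\dot o_a=\xi_a+\Pi,\qquad \Pi=\frac1n\Big(\dot d-\sum_a\xi_a\Big).\tag{13}$$

*Step 2: a local identity.* Let $w=(w_1,\dots,w_k)$ be linear forms on $\mathcal P$, and put $\bar w=\frac1n\sum_aw_a$. By (1), $\dot o_a$ is a linear expression in the variables local to group $a$. Let $\mathcal L_a$ be $w_a(\dot o_a)$ plus a linear combination of the linearized equations of group $a$. By invertibility, there are unique multipliers, linear in $w$, for which all unknowns cancel from
$$\mathcal L=\sum_a\mathcal L_a+\mu\Big(\dot d-\dot e-\sum_j\dot u_j\Big).$$
Thus $\mathcal L=\mu\dot d+\sum_aF_a(\xi_a)$, where $F_a(\xi_a)$ is the explicit $\xi_a$ term of $\mathcal L_a$. On solutions, $\mathcal L=\sum_aw_a(\xi_a+\Pi)$ by (13). Comparing the two expressions gives
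$$\mu=\bar w(1),\qquad F_a(\xi_a)=(w_a-\bar w)(\xi_a).$$

Assume that $\bar w(1)=0$, so $\mu=0$. Then $\dot x_a$ can occur only in $\mathcal L_a$, and must cancel there. Each $\dot y_l$ occurs only in its sending and receiving groups, with opposite coefficients $\pm z_l(w)$. Evaluating $\mathcal L_a$ on solutions now gives
$$w_a(\Pi)+\bar w(\xi_a)=\sum_{l\in\mathcal K}\partial_{al}\,z_l(w)\,\dot y_l,\tag{14}$$
where $\partial$ is the signed incidence matrix of groups and signals.

*Step 3: counting.* We use the substitution method from bilinear complexity [14]. Let $\mathcal X$ be the space of variations $(\dot d,\xi)$, and let $\mathcal X_0=\ker\Pi$. On $\mathcal X_0$ we have $\dot d=0$ and $\sum_a\xi_a=0$, so its dimension is $p(k-1)$.

If an element of $\mathcal X_0$ has $\dot y=0$, then (14) gives $\bar w(\xi_a)=0$ whenever $\bar w(1)=0$. Hence $\xi=0$. So there is a set $\mathcal K_1$ of $p(k-1)$ signals whose variations are coordinates on $\mathcal X_0$. Let $\mathcal X_1\subset\mathcal X$ be their common kernel. Then $\mathcal X=\mathcal X_0\oplus\mathcal X_1$, and so $\Pi(\mathcal X_1)=\mathcal P$.

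The space $\{w:\bar w=0\}$ has dimension $(p+1)(k-1)$. Suppose that such a $w$ has $z_l(w)=0$ for all $l\in\mathcal K\setminus\mathcal K_1$. Evaluating (14) on $\mathcal X_1$ shows that every $w_a$ vanishes on $\mathcal P$. Therefore $|\mathcal K\setminus\mathcal K_1|\ge(p+1)(k-1)$. In total $|\mathcal K|\ge(2p+1)(k-1)$, which contradicts (12). ∎

## VI. Examples

### A. Standard Topologies

For $m=1$, every link carries two numbers per slot, as in [1]. The optimal exponents are:

| Graph | Broadcast | Addressed, one regular scheme with free directions | Addressed, tuned to $\epsilon$ |
|---|---|---|---|
| Tree | 1 | 1 | 1 |
| Ring, $n\ge4$ | 1 | 1 | 2 |
| Complete | 1 | $\lceil n/2\rceil$ | $n-1$ |

### B. Quadratic Costs with Exact Balance

In the original setting of [1], addressed messages help even without a designated resource or any loss of balance.

**Theorem 3.** Restrict $\mathcal C$ to quadratic costs, and use the addressed format with $m=1$. If the graph has no bridge, then for every $c>0$ there is an admissible scheme with $E(\mathcal S,\epsilon)\le c\epsilon$ for all $\epsilon$ and with $\sum_iu_i(t)=d(t)$ for all $t\ge1$. If the graph has a bridge, no admissible scheme meets this error bound once $c$ is small enough.

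*Proof:* The second claim is Proposition 3 with $k=2$ and $p=1$.

A connected graph without bridges has a strongly connected orientation [15]. Cover its arcs by directed cycles, and weight each arc by the number of these cycles through it. The resulting Laplacian satisfies $L\mathbf 1=L^{\mathsf T}\mathbf 1=0$. Write $g_i(\lambda)=s_i\lambda$ and $S=\operatorname{diag}(s_i)$. For a leak $\nu\in(0,1)$, in the manner of [16], set
$$u(t+1)=u(t)-\beta LS^{-1}u(t)+\hat\alpha^te^t,$$
$$\hat\alpha^t=\mathbf 1/n-L^{\mathsf T}z^t,\qquad z^{t+1}=(1-\nu)(z^t+\beta S^{-1}\hat\alpha^t).$$
Each link carries a marginal cost one way and an entry of $z$ the other way. Since $\mathbf 1^{\mathsf T}\hat\alpha^t=1$, balance is exact.

On $\mathbf 1^\perp$, use the norm $\|x\|^2=x^{\mathsf T}S^{-1}x$. For nonzero $x\in\mathbf 1^\perp$, the vector $S^{-1}x$ is not constant, so $(S^{-1}x)^{\mathsf T}L(S^{-1}x)>0$. By compactness, for a small fixed $\beta$ both $I-\beta LS^{-1}$ and $I-\beta L^{\mathsf T}S^{-1}$ contract $\mathbf 1^\perp$, uniformly over profiles.

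Let $\alpha=S\mathbf 1/\sum_is_i$, $\tilde\alpha^t=\hat\alpha^t-\alpha$ and $\tilde u^t=u(t)-\alpha d(t)$. For $t\ge1$, both errors lie in $\mathbf 1^\perp$ and satisfy
$$\tilde\alpha^{t+1}=(1-\nu)(I-\beta L^{\mathsf T}S^{-1})\tilde\alpha^t+\nu(\mathbf 1/n-\alpha),$$
$$\tilde u^{t+1}=(I-\beta LS^{-1})\tilde u^t+\tilde\alpha^t\,(d(t+1)-d(t)).$$
These recursions and the leaky recursion for $z$ form a stable cascade, so the scheme is admissible. They also give $\limsup\|\tilde\alpha^t\|\le C\nu$ and $\limsup\|\tilde u^t\|\le C\nu\epsilon$. Choose $\nu$ small. ∎

## VII. Future Work and Conclusions

Among admissible schemes, the order $\epsilon$ of [1] is optimal when each resource broadcasts one number. Sending a different number to each neighbor and tuning the scheme improves it to $\epsilon^\kappa$, and no further.

Several questions remain. We do not know whether the exponent $m\kappa$ is always compatible with exact balance in every slot, or whether one admissible but non-regular scheme can attain it for all $\epsilon$. It would also be useful to find the sharp dependence of the constants on the network size, and to measure how much of the gain survives link noise and turbine lags.

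## Appendix

### A. Proof of Proposition 1

Let $p=m$ in the broadcast format and $p=m\kappa$ in the addressed format. For any $j\ne i$, there are $p$ routes from $j$ to $i$ that share no signal. In the broadcast format, one path supplies $m$ routes. In the addressed format, Menger's theorem gives $\kappa$ edge-disjoint paths, and each supplies $m$ routes.

*Step 1: a linear network code.* Each sender stores its signals as states and updates them by
$$y^{t+1}=My^t+\sum_jB_jw_j^t,$$
where $w_j^t\in\mathbb R^p$ is injected by resource $j$. Resource $i$ reads $Z_iy^t\in\mathbb R^p$. The entry $M_{ll'}$ is free if the sender of $l$ hears $l'$. The rows of $B_j$ for signals sent by $j$ are free, as are the columns of $Z_i$ for signals heard by $i$. All other entries are zero.

Let $\zeta$ be the one-slot delay. Resource $i$ can compute $o_i=\det(I-\zeta M)Z_iy$ with a finite buffer. Multiply the update equation by $\operatorname{adj}(I-\zeta M)$. After a fixed number of slots, from any initial state,
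$$o_i=\sum_jQ_{ij}w_j,\qquad Q_{ij}(\zeta)=\zeta Z_i\operatorname{adj}(I-\zeta M)B_j.\tag{15}$$

*Step 2: approximate inverses with a fixed delay.* For $i\ne j$, $\det Q_{ij}$ is a nonzero polynomial in $\zeta$ and the free entries. Indeed, plain forwarding along $p$ disjoint routes makes $M$ nilpotent and makes $Q_{ij}$ diagonal, with powers of $\zeta$ on the diagonal. Moreover, each monomial in the free entries occurs with only one power of $\zeta$, namely its degree in the entries of $M$ and $B_j$.

Set the $k$-th free entry equal to $\rho^{U^k}$, where the integer $U$ exceeds the degrees of all these determinants. Distinct monomials then become distinct powers of $\rho$. Keeping the lowest power gives
$$\det Q_{ij}(\zeta)=c_{ij}\rho^{k_{ij}}\big(\zeta^{h_{ij}}+O(\rho)\big),\qquad c_{ij}\ne0,$$
coefficientwise as $\rho\to0$. Let $h=\max h_{ij}\ge1$, and for small $\rho>0$ define
$$P_{ij}=\frac{\zeta^{h-h_{ij}}\operatorname{adj}Q_{ij}(\zeta)}{\det Q_{ij}(1)}.$$
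Then $P_{ij}Q_{ij}=Q_{ij}P_{ij}=q_{ij}(\zeta)I$. The scalar polynomial $q_{ij}$ satisfies $q_{ij}(1)=1$ and tends to $\zeta^h$ as $\rho\to0$. All degrees are bounded independently of $\rho$, and $M$ is stable for small $\rho$.

*Step 3: superposition.* For a small $\nu>0$, set
$$w_j=\nu P_{1j}\,(0,b_j)\quad(j\ne1),\qquad w_1=\zeta^h(\lambda,b_1)+\nu^{-1}(o_1-Q_{11}w_1).$$
The second rule is causal because $Q_{11}$ has no constant term. It subtracts the echo of resource 1's own injection. By (15), after a fixed number of slots,
$$w_1=\zeta^h(\lambda,b_1)+\sum_{j\ne1}q_{1j}\,(0,b_j).$$
Resource 1 outputs $(\hat\lambda_1,J_1)=\zeta^hw_1$. Every other resource outputs
$$(\hat\lambda_i,J_i)=P_{i1}o_i=q_{i1}w_1+\nu\sum_{j\ne1}P_{i1}Q_{ij}P_{1j}\,(0,b_j).$$

Take $T=2h$. The input $\lambda$ enters only the first output coordinate, and for $i\ne1$ its error term is $\zeta^h(q_{i1}-\zeta^h)\lambda$. This polynomial vanishes at $\zeta=1$, so the term is a combination of increments of $\lambda$, with coefficients that tend to zero with $\rho$. All other error terms involve only the $b_j$. Choosing first $\rho$ and then $\nu$ small enough gives (2) with tolerance $\eta$, and with $T$ and $N$ independent of $\eta$.

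Finally, with zero inputs all injections vanish after finitely many slots. Then $y$ and all buffers tend to zero, so the protocol is asymptotically stable. ∎
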